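# On Uniform Concentration of Measure and the Value of Nonlinear Partial Information

Claude

*Autonomous unpublished manuscript*

Ratsaby and Maiorov asked how partial information about a target function compares in value with random examples, and studied information given by $n$ linear functionals. What is the value of an expert who answers arbitrarily many *nonlinear* questions? We measure such an expert by the pseudo-dimension $n$ of the family of questions and by the precision $\tau$ of the answers. Let the target class be uniformly bounded and convex, with metric entropy of order $\epsilon^{-p}$, $0<p<2$, in $L_2(P)$ for a known $P$. We show that with the best expert and $m$ examples carrying standard Gaussian noise, the minimax error has order $(m+\nu/\tau^2)^{-1/(2+p)}$. Here $\nu=n$ for bounded Lipschitz functionals and $\nu=n\ln n$ for arbitrary yes/no questions, provided $n\ge C\ln(1/\tau)$ and $\nu\le\tau^{-p}$. The lower bounds rest on two dimension-free theorems, both of optimal order. First, the Gaussian and the bounded-differences concentration inequalities hold uniformly over every countable centered class of pseudo-dimension $d$, at an additive cost $C\sqrt d$. Second, a typical Gaussian point lies within distance $C\sqrt{d\ln d}$ of all the sets of measure at least $1/2$ in a countable Borel class of VC-dimension $d\ge2$.

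## 1. INTRODUCTION

A learner often has two sources of knowledge about a target function $g$: a random sample, and an expert who can say something about $g$. Ratsaby and Maiorov [18] proposed to find the rate of exchange between them. Following information-based complexity [20], they represented the expert by $n$ linear functionals. They represented the learner by an arbitrary hypothesis class of pseudo-dimension $d$, and estimated the resulting error for a Sobolev class. The associated nonlinear width was determined in [15].

In that theory the hypotheses may be nonlinear and infinitely many, since only their pseudo-dimension counts. The questions put to the expert are linear and finitely many. Here we give the questions the same freedom as the hypotheses. The expert answers *every* question in a family of pseudo-dimension $n$, each to precision $\tau$. We consider bounded convex target classes with entropy of order $\epsilon^{-p}$, $p<2$, under a known distribution. For $n\ge C\ln(1/\tau)$, and until the error reaches the level $\tau$, we find that the best such expert is worth, up to constant factors,

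$$\frac{n}{\tau^2}\qquad\text{or}\qquad\frac{n\ln n}{\tau^2}$$

noisy examples. The first value is for bounded Lipschitz functionals and the second for yes/no questions.

The difficult part is to show that no family does better. One must find many well-separated targets on which all questions can be given the same answer. For one question this is concentration of measure, and for a finite list it follows from the union bound. Vapnik–Chervonenkis theory [21] usually replaces the logarithm of the cardinality by the dimension, but it does so for averages over a large sample. Here there is a single random object, the target, and nothing is averaged.

We prove that the replacement is nevertheless valid, for Gaussian measure and for bounded differences on product spaces (Theorem 1). For Gaussian measure and sets with no regularity it is valid with $d\ln d$ in place of $d$, and the logarithm is necessary (Theorem 2). These two results do not depend on the learning model.

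The closest earlier results on uniform concentration that we know require additional structure. Maurer and Pontil [16] treat nonlinear statistics under conditions on second-order differences. Bubeck and Sellke [4] use a net in the uniform norm, obtained from a Lipschitz parametrization with bounded parameters. Bourneuf, Kiladjian, and Thomassé [3] recently showed by Ramsey theory that sets which separate all pairs of opposite spherical caps of a fixed radius cannot have bounded VC-dimension. This is a qualitative statement of the same kind as Theorem 2.

Section 2 collects the tools and Section 3 motivates the model. Section 4 states the concentration theorems. Sections 5 and 6 estimate the minimal partial information error and determine the learning error. Section 7 treats the Sobolev class, including noiseless examples. The proofs are in the Appendix.

## 2. OVERVIEW OF PSEUDO-DIMENSION AND CONCENTRATION

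DEFINITION 1 (Pseudo-dimension). A class $\mathcal H$ of real functions *shatters* $x_1,\dots,x_s$ if, for some $t\in\mathbb R^s$, the vectors $(1_{\{h(x_i)>t_i\}})_{i\le s}$, $h\in\mathcal H$, take all $2^s$ values. The largest such $s$ is the pseudo-dimension $\dim_p(\mathcal H)$. For indicators of sets it is the VC-dimension.

The pseudo-dimension does not increase under a fixed change of variable, or under composition with a fixed nondecreasing function. By Sauer's lemma, a class of pseudo-dimension at most $d$ produces at most $(es/d)^d$ of the above vectors when $s\ge d\ge1$.

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, $|\cdot|$ for the Euclidean norm, and $B(x,r)$ for a closed ball. The least number of balls of radius $\epsilon$ which cover a set $K$ is $\mathcal N(\epsilon,K)$. Positive constants $c,C$ may change from line to line. They are absolute in Section 4, and may depend on the target class in Sections 5–7.

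We use four standard facts. For (F2) and (F3) see [2].

**(F1)** (Haussler [9].) Let $\dim_p(\mathcal H)\le d$, $d\ge1$, and let the members of $\mathcal H$ be measurable with values in $[-M,M]$. In $L_2$ of any probability measure, $\mathcal N(\delta,\mathcal H)\le(11M/\delta)^{2d}$ for $0<\delta\le M$. This follows from the $L_1$ bound $e(d+1)(2e/\delta)^d$ for $[0,1]$-valued classes.

**(F2)** Let $h$ be a $\sigma$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}h\le\sigma^2$ and $\mathbf P(|h-Eh|>t)\le2e^{-t^2/2\sigma^2}$, so that $\|h-Eh\|_{L_4}\le2\sigma$. The last two bounds also hold for a function of independent variables which changes by at most $c_i$ when only the $i$th variable changes, with $\sigma^2=\sum c_i^2$.

**(F3)** Let $K\subset B(0,r)$, and let $Z$ be standard Gaussian or a vector of independent random signs. Dudley's inequality states that

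$$E\sup_{v\in K}|\langle v,Z\rangle|\le C\int_0^r\sqrt{1+\ln\mathcal N(u,K)}\,du .$$

For Gaussian $Z$, Sudakov's inequality states that $u\sqrt{\ln\mathcal N(u,K)}\le C\,E\sup_{v\in K}\langle v,Z\rangle$.

**(F4)** (Talagrand [19].) If the law of $\zeta$ has relative entropy $H$ with respect to $\gamma$, then $\zeta$ can be coupled with $Z\sim\gamma$ so that $E|\zeta-Z|^2\le2H$.

## 3. MOTIVATION FOR A THEORY OF NONLINEAR INFORMATION

Expert knowledge, or *hints* [1], is seldom linear. An expert may know the energy of $g$ in various frequency bands, or its distance from various models, or whether it has one of many qualitative properties.

Two restrictions are needed for such knowledge to have a finite value. The family of questions must be limited, since otherwise one can ask for the distance from $g$ to every function. The answers must also be inexact, as in the theory of noisy information [17]. Indeed the questions "is $g$ equal to $f$?" form a class of VC-dimension one, and exact answers to them identify $g$. Pseudo-dimension is a natural way to limit the family, because the span of $n$ independent linear functionals has pseudo-dimension $n$.

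When the questions are expectations of bounded functions, as in the statistical query model [10], the uniform law of large numbers lets the learner simulate the expert from a sample. This gives the familiar count $n/\tau^2$. Simulation is not available for nonlinear questions. For a smooth function observed in white noise, estimating the single Lipschitz functional $\|g\|_{L_1}$ is as hard as estimating $g$ itself, up to logarithms [14]. One might therefore expect nonlinear questions to be far more valuable. The results of the next section are what rules this out.

## 4. CONCENTRATION OVER CLASSES OF FINITE PSEUDO-DIMENSION

THEOREM 1. *Let $\mathcal H$ be a countable class of measurable functions of $W=(W_1,\dots,W_N)$, with $\dim_p(\mathcal H)\le d$, $d\ge1$, and $|Eh(W)|\le b$ for all $h\in\mathcal H$. Assume one of the following.*

(i) *$W$ is standard Gaussian and every $h\in\mathcal H$ is 1-Lipschitz.*

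(ii) *The $W_i$ are independent, with values in arbitrary measurable spaces. Changing the $i$th variable changes each $h\in\mathcal H$ by at most $c_i$, where $\sum c_i^2\le1$.*

*Then*

$$E\sup_{h\in\mathcal H}|h(W)-Eh(W)|\le C\sqrt{d+\ln(1+b)} .\tag{1}$$

The proof is in Section A.1.

*Remarks.* The supremum itself satisfies (F2), so it exceeds the right side of (1) by more than $t$ with probability at most $2e^{-t^2/2}$. Part (ii) is a uniform law of large numbers for arbitrary stable statistics, the pseudo-dimension being that of the statistics as functions of the whole sample.

Both terms in (1) are needed. Linear forms on $\mathbb R^d$ give $\sqrt d$. For the second term, let $h_j$, $j\le N$, be $W_j$ truncated to $[-N,N]$, plus $3Nj$. The ranges are disjoint, so the pseudo-dimension is one, while the left side of (1) has order $\sqrt{\ln N}$.

The same argument gives a bound on the estimation error which remains informative when $d$ exceeds the sample size.

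COROLLARY 1. *Let $\mathcal H$ be a countable class of $\lambda$-Lipschitz functions from $\mathbb R^l$ to $[-1,1]$, where $0<\lambda\le1$ and $\dim_p(\mathcal H)\le d$, $d\ge1$. For independent standard Gaussian points $x_i$ and random signs $\xi_i$,*

$$E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\xi_ih(x_i)\Big|\le\frac1{\sqrt m}+C\lambda\sqrt{\frac{d\ln(2/\lambda)}m}.$$

Thus fitting a large number $m$ of random labels requires $\lambda^2\ln(2/\lambda)\ge cm/d$. For Gaussian data this is the law of robustness of [4], with the pseudo-dimension in place of the number of parameters and with no assumption on a parametrization.

Theorem 1 does not apply directly to sets, because we have no bound on the pseudo-dimension of the distance functions of a VC class. The answer for sets is in fact different.

THEOREM 2. *Let $\mathcal A$ be a countable class of Borel subsets of $\mathbb R^N$ with VC-dimension at most $d$, $d\ge2$, and let $\gamma(A)\ge1/2$ for all $A\in\mathcal A$. Then, for $W\sim\gamma$,*

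$$E\sup_{A\in\mathcal A}\operatorname{dist}(W,A)\le C\sqrt{d\ln d}.\tag{2}$$

*For every sufficiently large $d$ there are $N$ and such a class for which the left side is at least $c\sqrt{d\ln d}$.*

The proof is in Sections A.2 and A.3.

## 5. THE MINIMAL ERROR OF NONLINEAR PARTIAL INFORMATION

Fix a probability distribution $P$ on $X$, known to both the learner and the expert. Let $\|\cdot\|$ be the norm of $L_2(P)$. The target class $\mathcal F\subset L_2(P)$ consists of functions bounded by 1 in absolute value.

DEFINITION 2 (Numerical information). A *numerical family of dimension $n$* is a class $\Lambda$ of 1-Lipschitz functionals $L:\mathcal F\to[-1,1]$ with $\dim_p(\Lambda)\le n$. An answer $y=(y_L)_{L\in\Lambda}$ is *admissible* for $g$ if $|y_L-L(g)|\le\tau$ for all $L$.

DEFINITION 3 (Boolean information). A *Boolean family of dimension $n$* is a class $\Lambda$ of arbitrary subsets of $\mathcal F$ with VC-dimension at most $n$. An answer $y=(y_A)_{A\in\Lambda}$ is *admissible* for $g$ if for each $A$ there is an $f\in\mathcal F$ with $\|f-g\|\le\tau$ and $y_A=1_A(f)$.

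A Boolean answer can thus be wrong only when $g$ is a borderline case for that question. In both settings the *solution set* $\mathcal F(y)$ consists of all $g\in\mathcal F$ for which $y$ is admissible. The following is the analogue of the quantity $I_{n,d}$ of [18].

DEFINITION 4 (Minimal partial information error). For either type of information let

$$I^\tau_{n,d}(\mathcal F)=\inf_\Lambda\ \sup_y\ \inf_{\mathcal H}\ \sup_{g\in\mathcal F(y)}\ \inf_{h\in\mathcal H}\|g-h\| .$$

Here $\Lambda$ runs over the families of that type of dimension $n$, and $\mathcal H$ over classes of measurable functions on $X$ with $\dim_p(\mathcal H)\le d$.

We say that $\mathcal F$ has *entropy exponent* $p$ if, for some $a_1,a_2>0$ and all sufficiently small $\epsilon$,

$$a_1\epsilon^{-p}\le\ln\mathcal N(\epsilon,\mathcal F)\le a_2\epsilon^{-p}.\tag{3}$$

After enlarging $a_2$, the upper bound holds for all $\epsilon>0$. Put

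$$\nu=\begin{cases}n&\text{for numerical information,}\\ n\ln n&\text{for Boolean information,}\end{cases}\qquad V=\frac{\min\{\nu,\tau^{-p}\}}{\tau^2}.\tag{4}$$

THEOREM 3. *Let $\mathcal F$ be convex, bounded by 1, and of entropy exponent $p\in(0,2)$. There are $c,C,C_0>0$ such that, for both types of information and all $0<\tau\le1/2$, $n\ge C_0\ln(1/\tau)$, and $d\ge2$,*

$$c\min\{(d\ln d)^{-1/p},\,V^{-1/(2+p)}\}\le I^\tau_{n,d}(\mathcal F)\le C\min\{d^{-1/p},\,V^{-1/(2+p)}\}.$$

The proof is in Section A.4.

## 6. LEARNING FROM EXAMPLES WITH OPTIMAL NONLINEAR INFORMATION

The learner now also receives a sample $z^m=\{(x_i,g(x_i)+\xi_i)\}_{i=1}^m$, where the $x_i\sim P$ and the standard Gaussian $\xi_i$ are independent. The minimax error is

$$\mathcal E^\tau_{m,n}(\mathcal F)=\inf_\Lambda\ \inf_{\hat g}\ \sup_y\ \sup_{g\in\mathcal F(y)}E\|\hat g(y,z^m)-g\|,$$

where $\hat g$ is any estimator. All questions in $\Lambda$ are answered, so the lower bound below also covers every adaptive way of selecting questions from $\Lambda$.

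THEOREM 4. *Let $\mathcal F$ be convex, bounded by 1, and of entropy exponent $p\in(0,2)$. There are $c,C,C_0>0$ such that, for both types of information and all $0<\tau\le1/2$, $n\ge C_0\ln(1/\tau)$, and $m\ge0$,*

$$c\,(m+V)^{-1/(2+p)}\le\mathcal E^\tau_{m,n}(\mathcal F)\le C\,(m+V)^{-1/(2+p)}.\tag{5}$$

The proof is in Section A.4.

With examples alone the minimax error has order $m^{-1/(2+p)}$ [22]. So the best expert acts like $V$ additional examples. As long as $\nu\le\tau^{-p}$, the order $\nu/\tau^2$ of this value is the same for all the classes in the theorem. Beyond that point the information is limited by its precision. Combining the two sources gains only a constant factor over using the better one alone.

*Remark.* The theorem fails for $p>2$. Let $r_j$ be the Rademacher functions, and let $\mathcal F$ be the absolutely convex hull of the functions $(\log_2(j+1))^{-1/p}r_j$, $j\ge1$. It has entropy exponent $p$: the generators give the lower bound in (3), and [5] gives the upper bound.

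Consider the functionals $\max\{0,\pm\langle f,r_j\rangle-\tau\}$. At most $1/\tau$ of them are nonzero at any $f\in\mathcal F$. Shattering $s$ points therefore forces $2^s\le1+s/\tau$, so the dimension is $O(\ln(1/\tau))$. Two targets with a common answer have coefficients which differ by at most $6\tau$ in $\ell_\infty$ and by at most 2 in $\ell_1$. The error is thus at most $\sqrt{12\tau}$. This is polynomially smaller than (5) with $m=0$ and $n$ of order $\ln(1/\tau)$.

## 7. THE SOBOLEV CLASS

Let $W^{r,l}_\infty$ consist of the functions on $[0,1]^l$ whose partial derivatives of order at most $r$ are bounded by 1, and let $P$ be uniform. The entropy exponent is $p=l/r$ [11]. For this class no restriction on $p$ is needed, and we can also treat noiseless examples, as in [18].

THEOREM 5. *For all integers $r,l\ge1$, the conclusions of Theorems 3 and 4 hold for $W^{r,l}_\infty$ with uniform $P$ and $p=l/r$. If the $m\ge1$ examples are noiseless, then, in the same range of $n$ and $\tau$, the minimax error has order*

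$$\min\{m^{-r/l},\ V^{-r/(2r+l)}\}.$$

The proof is in Section A.5. For this class the expert is therefore worth $V^{l/(2r+l)}$ noiseless examples, up to constant factors.

## 8. CONCLUSIONS

In Gaussian and bounded-differences concentration, the pseudo-dimension $d$ of a centered class plays the part of the logarithm of its cardinality. For sets in Gaussian space that part is played by $d\ln d$. This determines, up to constants, the value of nonlinear partial information for bounded convex classes of entropy exponent below 2, and for Sobolev classes.

Our learning results assume a known distribution and $L_2$ loss, whereas [18] considers an unknown distribution and $L_1$ loss. We have not settled the exponent $p=2$ for general convex classes, the range $n<C_0\ln(1/\tau)$, or the logarithmic gap in $d$ in Theorem 3.

## APPENDIX: PROOFS OF RESULTS

### A.1. Proof of Theorem 1

We interpolate between $W$ and an independent copy of it. The derivative along the interpolation involves only the linear parts of the functions under a conditional measure. The first lemma controls these linear parts.

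LEMMA 1. *Let $Z$ be standard Gaussian or a vector of independent signs. Let $\mathcal U$ be a finite class with $\dim_p(\mathcal U)\le d$, such that $|Eu(Z)|\le R$ and $\|u-Eu\|_{L_4}\le2\sigma$ for all $u\in\mathcal U$. Put $\hat u=E[u(Z)Z]$. Then*

$$E\max_{u\in\mathcal U}|\langle\hat u,Z\rangle|\le C\sigma\sqrt{d+\ln(1+R/\sigma)},$$

*where the right side is read as 0 if $\sigma=0$.*

*Proof.* We may take $\sigma=1$. Split $\mathcal U$ into at most $2R+2$ groups according to $j=\lfloor Eu\rfloor$. Within a group, $\|u-j\|_{L_4}\le3$. For $0<\delta\le1$, truncating $u-j$ to $[-1/\delta,1/\delta]$ therefore changes it by at most $9\delta$ in $L_2$. Apply (F1) to the truncated functions.

The map $u\mapsto\hat u$ annihilates constants, and by Bessel's inequality it is a contraction from $L_2$. Hence the vectors $\hat u$ lie in $B(0,2)$ and are covered by $(2R+2)(11/\delta^2)^{2d}$ balls of radius $10\delta$. Dudley's inequality finishes the proof. ■

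By monotone convergence we may assume that $\mathcal H$ is finite. Let $M<\infty$ denote the left side of (1).

*Case* (i). Choose measurably $h_w\in\mathcal H\cup(-\mathcal H)$ maximizing $h(w)-Eh$. For $s\in[0,1]$ put $\rho=1-s$ and $X=\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy of $W$. Let $\phi(s)=Eh_W(X)$. Then $\phi$ is continuous and $M=\phi(0)-\phi(1)$. For $0<s<1$,

$$-\phi'(s)=E\Big\langle\nabla h_W(X),\frac{W-\rho X}{1-\rho^2}\Big\rangle .$$

The pair $(W,X)$ can also be written as $W=Y+\sqrt s\,Z$, $X=Y+\sqrt s\,Z'$. Here $Y,Z,Z'$ are independent centered Gaussian vectors, $Y$ has covariance $\rho I$, and $Z,Z'$ are standard. Comparing covariances gives

$$E[Z\mid W,X]=\sqrt s\,\frac{W-\rho X}{1-\rho^2}.$$

Hence $-\phi'(s)=s^{-1/2}E\langle\nabla h_W(X),Z\rangle$.

Put $u_h(z)=h(Y+\sqrt s\,z)$. Integration by parts gives $\hat u_h=\sqrt s\,E_{Z'}\nabla h(X)$, and $h_W$ does not depend on $Z'$. Therefore

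$$M\le\int_0^1\frac1s\,E\max_{h\in\mathcal H}|\langle\hat u_h,Z\rangle|\,ds.\tag{6}$$

Given $Y$, apply Lemma 1 with $\sigma_s=\sqrt s$ and $R_s=\max_h|E[h(W)\mid Y]|$. We obtain

$$M\le C\int_0^1\frac1s\,E\Big[\sigma_s\sqrt{d+\ln(1+R_s/\sigma_s)}\Big]ds,\tag{7}$$

where, using Jensen's inequality for the last bound,

$$\sigma_s\le1,\qquad E\sigma_s^2\le s,\qquad ER_s\le b+M.\tag{8}$$

*Case* (ii). Let $W'$ be an independent copy of $W$, and let $\omega$ be an independent uniform point of $\{-1,1\}^N$. Let $W^\omega$ have $i$th coordinate $W_i$ if $\omega_i=1$, and $W_i'$ otherwise. Then $W^\omega$ and $W^{-\omega}$ are independent copies of $W$, so

$$M\le E\max_h|h(W^\omega)-h(W^{-\omega})|\le2E\max_h|h(W^\omega)-E_\omega h(W^\omega)|.$$

Fix $W,W'$ and regard each $h$ as a function of $\omega$. Let $h_\omega\in\mathcal H\cup(-\mathcal H)$ maximize the difference between the value at $\omega$ and the mean over the cube. Let $E_U$ average a function over the coordinates in $U$. Let $U$ contain each index independently with probability $s$, and put $\phi(s)=E[(E_Uh_\omega)(\omega)]$.

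Then $\phi(0)-\phi(1)$ is the conditional expectation of the last maximum. Differentiating the polynomial $\phi$ gives

$$-\phi'(s)=\frac1s\,E\sum_{i\in U}\big(E_{U\setminus\{i\}}h_\omega-E_Uh_\omega\big)(\omega).$$

Let $u_h$ be the function on $\{-1,1\}^U$ obtained from $h$ by fixing the remaining coordinates of $\omega$. For each fixed $h$ we have $(E_{U\setminus\{i\}}h-E_Uh)(\omega)=\omega_i(\hat u_h)_i$. So the sum is at most $\max_h|\langle\hat u_h,\omega_U\rangle|$.

Given $U$ and the coordinates outside $U$, apply Lemma 1 with $\sigma_s^2=\sum_{i\in U}c_i^2$ and $R_s=\max_h|E_Uh|$. After averaging over everything, including $W$ and $W'$, we again have (7) and (8).

*Conclusion.* For $0<\sigma\le1$ we have $\ln(1+R/\sigma)\le\ln(1+R)+1/\sigma$. By (8) and the Cauchy–Schwarz and Jensen inequalities, the expectation in (7) is at most

$$\sqrt s\,\sqrt{d+\ln(1+b+M)}+s^{1/4}.$$

Hence $M\le C\sqrt{d+\ln(1+b)+M}$, which implies (1). ■

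*Proof of Corollary* 1. Again assume that $\mathcal H$ is finite. Inequality (6) holds for any finite class of Lipschitz functions. Fix the signs and apply it on $\mathbb R^{ml}$ to the $\lambda$-Lipschitz functions $m^{-1/2}\sum_i\xi_ih(x_i)$.

The vector $\hat u_h$ has norm at most $\lambda\sqrt s$, and its $i$th block is $m^{-1/2}\xi_iE_Z[h(Y_i+\sqrt sZ_i)Z_i]$. By Bessel's inequality, $|\hat u_h-\hat u_{h'}|\le\|h-h'\|_{L_2(\pi)}$, where $\pi$ is the average of the $m$ Gaussian measures with means $Y_i$ and covariance $sI$.

By (F1) and (F3), the integrand in (6) is at most $C\lambda s^{-1/2}\sqrt{d\ln(2/(\lambda\sqrt s))}$. Its integral is at most $C\lambda\sqrt{d\ln(2/\lambda)}$. Divide by $\sqrt m$. The means contribute at most $m^{-1}E|\sum\xi_i|\le m^{-1/2}$. ■

### A.2. Proof of the upper bound in Theorem 2

We run a Brownian bridge towards $W$, but remove from its drift the one component which would lower its chance of ending in the set farthest from $W$. The use of drift to bound entropy follows [13], and the use of controlled diffusions in isoperimetry follows [8]. The new point is that the removed direction, although it depends on $W$, ranges over a set of small entropy.

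We may assume that $\mathcal A$ is finite. Let $\Delta(w)=\max_A\operatorname{dist}(w,A)$, and let $A_w$ be a measurable choice of maximizer. Throughout, $0\le t<1$ and $s=1-t$. For $Z\sim\gamma$ define

$$u_A(t,y)=\mathbf P(y+\sqrt sZ\in A),\qquad v_A=\sqrt s\,\nabla u_A=E[1_A(y+\sqrt sZ)Z].$$

The function $u_A$ is smooth and solves the backward heat equation. For a number $0<\delta_0\le1/3$ to be chosen, put

$$\delta=\delta_0s,\qquad e_A=\frac{v_A}{\sqrt{|v_A|^2+\delta^2}},\qquad S_{t,y}(z)=\max_A|\langle e_A(t,y),z\rangle| .$$

The function $S_{t,y}$ is 1-Lipschitz. The map $1_A\mapsto v_A$ is a contraction from $L_2$ of the law of $y+\sqrt sZ$, and the map $v_A\mapsto e_A$ is $(1/\delta)$-Lipschitz. By (F1), the vectors $e_A(t,y)$ are covered by $(11/(\delta\eta))^{2d}$ balls of radius $\eta\le1$. By (F2) and (F3),

$$\big(ES_{t,y}(Z)^2\big)^{1/2}\le\mu(t):=\mu_0\sqrt{1+\ln(1/s)},\qquad\mu_0=C\sqrt{d\ln(1/\delta_0)}.\tag{9}$$

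Let $B_t$ be a Brownian motion independent of $W$. Define $Y$ by $Y_0=0$ and

$$dY_t=dB_t+\frac{\zeta_t-\langle e,\zeta_t\rangle e}{\sqrt s}\,dt,\qquad\zeta_t=\frac{W-Y_t}{\sqrt s},\qquad e=e_{A_W}(t,Y_t).\tag{10}$$

Given $W$, the drift is locally Lipschitz and of linear growth on each interval $[0,t]$. So (10) has a unique solution, with finite second moments. Put

$$G(t)^2=ES_{t,Y_t}(\zeta_t)^2,\qquad R(t)^2=\mu_0^2+\int_0^t\frac{G(t')^2}{1-t'}\,dt'.$$

CLAIM 1. *We have $G(t)\le11\mu_0/\sqrt s$ and $E|W-Y_t|\le\sqrt{sN}+10\mu_0$.*

*Proof.* Without the term $\langle e,\zeta_t\rangle e$, equation (10) describes a Brownian bridge from 0 to $W$. For that process $\zeta_t$ is standard Gaussian and independent of $Y_t$. The omitted drift has norm at most $S_{t,Y_t}(\zeta_t)/\sqrt s$.

By Girsanov's theorem, applied given $W$, the law of $(Y_t,\zeta_t)$ has relative entropy at most $R(t)^2/2$ with respect to its law for the bridge. By the chain rule, the same bound holds for the mean relative entropy, with respect to $\gamma$, of the law of $\zeta_t$ given $Y_t$.

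Apply (F4) given $Y_t$. This yields $Z\sim\gamma$, independent of $Y_t$, with $E|\zeta_t-Z|^2\le R(t)^2$. Together with (9) we get

$$G\le\mu+R,\qquad E|\zeta_t|\le\sqrt N+R.\tag{11}$$

Almost everywhere, $R'=G^2/(2sR)\le(\mu+R)^2/(2sR)$. Since $R\ge\mu_0$,

$$\frac d{dt}\big(\sqrt s\,R\big)=\sqrt s\,R'-\frac R{2\sqrt s}\le\frac{\mu+\mu^2/(2\mu_0)}{\sqrt s}\le\frac{3\mu_0}2\cdot\frac{1+\ln(1/s)}{\sqrt s}.$$

The last fraction has integral 6 over $(0,1)$, so $\sqrt s\,R\le10\mu_0$. Also $\mu\le\mu_0/\sqrt s$. The claim now follows from (11). ■

By Itô's formula and the heat equation, $u_{A_W}(t,Y_t)$ is a martingale plus a drift. With $v=v_{A_W}(t,Y_t)$, the drift equals

$$\frac1s\big\langle v,\ \zeta_t-\langle e,\zeta_t\rangle e\big\rangle=\frac1s\,\langle v,\zeta_t\rangle\,\frac{\delta^2}{|v|^2+\delta^2}.$$

Its absolute value is at most $(\delta/s)|\langle e,\zeta_t\rangle|\le\delta_0S_{t,Y_t}(\zeta_t)$. Since $u_A(0,0)\ge1/2$ for all $A$, Claim 1 gives

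$$Eu_{A_W}(t,Y_t)\ge\tfrac12-22\,\delta_0\mu_0 .$$

Choose $\delta_0=c/d$, with $c$ so small that the right side is at least $1/4$. Then $\mu_0\le C\sqrt{d\ln d}$.

Let $X=Y_t+\sqrt sZ'$, with a new independent $Z'\sim\gamma$. Then $\mathbf P(X\in A_W)\ge1/4$. For $t$ close to 1, Claim 1 gives $E|W-X|\le11\mu_0$. By Markov's inequality, $\mathbf P(\Delta(W)\le88\mu_0)\ge1/8$. The function $\Delta$ is 1-Lipschitz, so its variance is at most 1. By Chebyshev's inequality, $E\Delta(W)\le88\mu_0+\sqrt8$, which proves (2). ■

### A.3. Proof of the lower bound in Theorem 2

Balls in $\mathbb R^k$ have VC-dimension of order $k$. Roughening their boundaries saves a logarithmic factor.

LEMMA 2. *There is an absolute $c_*>0$ with the following property. For all large $v$ and $1\le k\le c_*v\ln v$, there is a countable class of Borel subsets of $\mathbb R^k$, of VC-dimension less than $v$, which for every $x$ contains a set $A$ with $B(x,1)\subset A\subset B(x,6)$.*

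*Proof.* Let $\Gamma$ be a maximal 1-separated subset of $\mathbb R^k$, and let $q:\mathbb R^k\to\Gamma$ be a Borel nearest-point map. Thus $|q(x)-x|\le1$. A ball of radius 16 contains at most $M=33^k$ points of $\Gamma$. So there is a coloring $\chi$ of $\Gamma$ with $M$ colors in which distinct points at distance at most 16 have different colors.

*A random table.* Put $K=2^{\lfloor v/8\rfloor}$, $Q=5\cdot2^{16}$, and $R=\lceil\log_2(MQ)\rceil$. We claim that there is a $K\times M$ table $\theta$, with entries in $\{0,\dots,Q-1\}$, which has the following property.

(∗) For any distinct colors $\chi_1,\dots,\chi_v$ and any reals $b_1,\dots,b_v$, fewer than $R$ rows $\alpha$ satisfy $|\theta(\alpha,\chi_i)-b_i|\le2$ for at least $v/4$ indices $i$.

This is the usual argument for list recovery of random codes. Choose the entries independently and uniformly. Each condition confines an entry to one of $Q$ windows of five consecutive integers. For fixed colors and windows, a row qualifies with probability at most $2^v(5/Q)^{v/4}=2^{-3v}$. So (∗) fails with probability at most $(MQ)^v(K2^{-3v})^R<1$.

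*The sets.* Let $J=\lceil\ln M/\ln K\rceil$, so that $J\le1+50c_*\ln v$ for large $v$. Assign to the colors distinct words of length $J$ whose letters are rows of the table. For a word $w=\alpha_1\cdots\alpha_j$ put

$$t_w(\chi)=\sum_{i=1}^jQ^{-i}\theta(\alpha_i,\chi)\in[0,1].$$

Extending a word of length $j$ changes this number by at most $Q^{-j}$. For $a\in\Gamma$, let $w(a)$ be the word of its color, and define

$$A_a=\{x:\ |q(x)-a|^2\le9+7\,t_{w(a)}(\chi(q(x)))\}.$$

Then $B(a,2)\subset A_a\subset B(a,5)$. Taking $a=q(x)$ gives the required inclusions.

*The VC-dimension.* Suppose that $x_1,\dots,x_v$ are shattered. The points $q_i=q(x_i)$ are distinct, and all lie within distance 4 of one center, which we take as the origin. Their colors $\chi_i$ are therefore distinct. A center $a$ which gives a nonempty pattern satisfies $|a|\le8$, so these centers have distinct words. Moreover

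$$x_i\in A_a\iff t_{w(a)}(\chi_i)\ge\beta_i(a):=(|q_i-a|^2-9)/7 .$$

For standard Gaussian $Z\in\mathbb R^v$, expanding the square gives

$$E\sup_{|a|\le8}\langle\beta(a),Z\rangle\le64E\Big|\sum Z_i\Big|+16E\Big|\sum Z_iq_i\Big|\le128\sqrt v .$$

By Sudakov's inequality, the vectors $\beta(a)$ are covered by at most $2^{v/8}$ balls of an absolute radius $C_1$. Fix one of these balls, with center $\beta$. If $\beta(a)$ lies in it, then for all but at most $v/100$ indices

$$|\beta_i(a)-\beta_i|\le10C_1/\sqrt v\le Q^{-J}.\tag{12}$$

The second inequality holds when $c_*$ is small and $v$ is large.

Call a word $w$ of length $j\ge1$ *open* if $|t_w(\chi_i)-\beta_i|\le2Q^{-j}$ for at least $v/4$ indices. By (∗), every word has fewer than $R$ open one-letter extensions. Hence at most $R^J$ of our centers have a word all of whose nonempty prefixes are open.

Every other center has a shortest nonempty prefix $w$ which is not open, and there are at most $KR^J$ possible such prefixes. Let $w$ have length $j$. Outside a set of fewer than $v/4$ indices, determined by $w$, we have $|t_w(\chi_i)-\beta_i|>2Q^{-j}$. If (12) also holds at such an index, then the sign of $t_w(\chi_i)-\beta_i$ decides whether $x_i\in A_a$.

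There are at most $(100e)^{v/100}\le2^{v/8}$ sets of at most $v/100$ indices. The total number of patterns is therefore at most

$$1+2^{v/8}\big(R^J+KR^J2^{v/4}2^{v/8}\big)\le1+2R^J2^{5v/8}.$$

Since $R^J\le\exp(C\ln^2v)$, this is less than $2^v$ for large $v$, a contradiction. ■

To complete the proof of Theorem 2, take $v=d$ and $N=k=\lfloor c_*d\ln d\rfloor$. Dilate the class of Lemma 2 by the factor $\sqrt k/12$. Each set then lies in a ball of radius $\sqrt k/2$, so it has Gaussian measure at most $1/2$ for large $k$. The complements satisfy the hypotheses of Theorem 2, and every point is at distance at least $\sqrt k/12$ from one of them. ■

### A.4. Proofs of Theorems 3 and 4

We first carry Gaussian measure into the target class. The map is the least-squares projection, whose connection with local Gaussian averages is studied in [6].

LEMMA 3. *Let $\mathcal F$ be convex, of entropy exponent $p\in(0,2)$. For every sufficiently small $\epsilon$ there are $N$ and a map $T:\mathbb R^N\to\mathcal F$ such that:*

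(a) *$T$ is $C\epsilon^{1+p/2}$-Lipschitz, and its image has diameter at most $C\epsilon$;*

(b) *if $\gamma(S)\ge1/2$, then $T(S)$ contains at least $\exp(c\epsilon^{-p})$ points at mutual distances at least $c\epsilon$.*

*Proof.* Choose $\kappa\ge1$ with $a_2\kappa^{-p}\le a_1/2$. By (3) and the pigeonhole principle, some ball of radius $\kappa\epsilon$ contains at least $\exp(a_1\epsilon^{-p}/2)$ points of a maximal $\epsilon$-separated subset of $\mathcal F$. Their convex hull $K$ lies in $\mathcal F$.

Identify the affine span of $K$ isometrically with $\mathbb R^N$, with the origin in $K$. Then $K\subset B(0,2\kappa\epsilon)$. Write $\psi_D(z)=\sup_{f\in D}\langle z,f\rangle$ for nonempty $D\subset K$. Sudakov's inequality gives

$$\Omega:=E\psi_K(Z)\ge c_1\epsilon^{1-p/2}.$$

Put $\sigma=8\kappa^2\epsilon^{1+p/2}/c_1$, and let $T(z)$ be the point of $K$ nearest to $\sigma z$. Projection onto a convex set is a contraction, so (a) holds.

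The point $T(z)$ maximizes $\langle z,f\rangle-|f|^2/2\sigma$ over $K$. Therefore

$$\langle z,T(z)\rangle\ge\psi_K(z)-2\kappa^2\epsilon^2/\sigma\ge\psi_K(z)-\Omega/4 .$$

Every $\psi_D$ has standard deviation at most $2\kappa\epsilon$, which is $o(\Omega)$ as $\epsilon\to0$. For small $\epsilon$, then, $\psi_K\ge3\Omega/4$ with probability at least $3/4$. Intersecting this event with $S$, we find that $\psi_{T(S)}\ge\Omega/2$ with probability at least $1/4$. By Chebyshev's inequality, $E\psi_{T(S)}\ge\Omega/4$.

Now split Dudley's integral at $\eta\epsilon$, $0<\eta<1$, and use (3) on the lower part. Since $p<2$,

$$\tfrac14c_1\epsilon^{1-p/2}\le C(\eta\epsilon)^{1-p/2}+C\epsilon\sqrt{1+\ln\mathcal N(\eta\epsilon,T(S))}.$$

For a small fixed $\eta$, the first term on the right is at most half of the left side. Hence $\ln\mathcal N(\eta\epsilon,T(S))\ge c\epsilon^{-p}$ for small $\epsilon$, which gives (b). ■

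LEMMA 4. *Under the assumptions of Theorem 3, put $\epsilon_*=V^{-1/(2+p)}$. For each type of information the following hold.*

(a) *Some family of dimension $n$ has all its solution sets of diameter at most $C\epsilon_*$.*

(b) *There is a $c_0>0$ such that, for every family of dimension $n$ and every $\epsilon\le c_0\epsilon_*$, some solution set contains $T(S)$, where $T$ is the map of Lemma 3 and $\gamma(S)\ge1/2$.*

*Proof of* (a). By (4), we have $\tau\le\epsilon_*\le1$ and $\tau^2\epsilon_*^{-p}/\nu\le\epsilon_*^2$.

We begin with the encoding used in [7]. By the Johnson–Lindenstrauss lemma, a minimal $\epsilon_*$-net of $\mathcal F$ can be mapped into $\mathbb R^D$, $D\le C\epsilon_*^{-p}$, so that each distance is multiplied by a factor in $[1/2,1]$. By Kirszbraun's theorem this map extends to a 1-Lipschitz map $\Psi:L_2(P)\to\mathbb R^D$. After a translation, $\Psi(0)=0$. Comparing with nearby net points gives

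$$\|g-g'\|\le2|\Psi g-\Psi g'|+6\epsilon_*\qquad(g,g'\in\mathcal F).\tag{13}$$

Let $v=\lfloor n/8\rfloor$. Put $k=v$ in the numerical case and $k=\lfloor c_*v\ln v\rfloor$ in the Boolean case. In both cases $k\ge c\nu$ when $C_0$ is large. Split $\Psi$ into $b=\lceil D/k\rceil$ blocks $\Psi_j$ with values in $\mathbb R^k$, padding with zeros.

In the numerical case, use the functionals $\langle u,\Psi_j(\cdot)\rangle$ with $|u|\le1$. They are 1-Lipschitz and bounded by 1 on $\mathcal F$. If $g$ and $g'$ have a common answer, then $|\Psi_jg-\Psi_jg'|\le2\tau$.

In the Boolean case, use the sets $\mathcal F\cap\Psi_j^{-1}(\tau A)$, with $A$ from Lemma 2. Suppose that $g$ and $g'$ have a common answer. Choose $A$ with $B(\Psi_jg,\tau)\subset\tau A\subset B(\Psi_jg,6\tau)$. Admissibility for $g$ forces the answer 1 to this question. Admissibility for $g'$ then gives $|\Psi_jg-\Psi_jg'|\le7\tau$.

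In both cases each block contributes a class of dimension at most $v$. For large $C_0$ we have $b\le C\tau^{-p}<2^{3v}$. The union thus produces at most $b(8e)^v<2^{8v}$ patterns on $8v$ points, so its dimension is less than $n$. By (13), each solution set has diameter at most $14\tau\sqrt b+6\epsilon_*\le C\epsilon_*$.

*Proof of* (b). If $\nu>\tau^{-p}$, then $\epsilon\le c_0\tau$, and for small $c_0$ the image of $T$ has diameter at most $\tau$. The exact answer for one point of the image is then admissible for all of it.

Otherwise $V=\nu/\tau^2$. Then $T$ is $\sigma$-Lipschitz with $\sigma=\eta\tau/\sqrt\nu$, where $\eta\in(0,1/2)$ can be made as small as we wish by the choice of $c_0$.

In the numerical case, put $y_L=EL(T(Z))$. The functions $L\circ T/\sigma$ are 1-Lipschit, have means at most $1/\sigma$ in absolute value, and form a class of pseudo-dimension at most $n$. Apply Theorem 1(i) to a countable subclass which is dense for locally uniform convergence. Since $n\ge C_0\ln(1/\tau)$,

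$$E\sup_{L\in\Lambda}|L(T(Z))-y_L|\le C\sigma\sqrt{n+\ln(1+1/\sigma)}\le C\eta\sqrt{\ln(1/\eta)}\,\tau\le\tau/2 .$$

By Markov's inequality, $y$ is admissible for $T(z)$ on a set $S$ of measure at least $1/2$.

In the Boolean case, let $q$ be a Borel nearest-point map from the image of $T$ to a finite $(\tau/2)$-net of that image. The sets $\tilde A=\{z:q(T(z))\in A\}$, $A\in\Lambda$, form a finite Borel class of VC-dimension at most $n$. Put $y_A=1$ if $\gamma(\tilde A)\ge1/2$, and $y_A=0$ otherwise.

Apply Theorem 2 to the sets $\tilde A$ with $y_A=1$, and again to the complements of the others. By Markov's inequality there is a set $S$, $\gamma(S)\ge1/2$, with the following property. For every $z\in S$ and $A\in\Lambda$, some $z'$ satisfies $|z-z'|\le C\sqrt\nu$ and $1_A(q(T(z')))=y_A$. Since

$$\|q(T(z'))-T(z)\|\le\tau/2+C\eta\tau\le\tau,$$

the answer $y$ is admissible for $T(z)$. ■

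*Proof of Theorem* 3. For the upper bound, take for $\mathcal H$ either one point of a solution set from Lemma 4(a), or a net of $\mathcal F$ with at most $2^d$ elements. Such a net has pseudo-dimension at most $d$, and by (3) it can be chosen with accuracy $Cd^{-1/p}$.

For the lower bound, let $\epsilon\le c_0\epsilon_*$. By Lemmas 3 and 4(b), some solution set contains $\exp(c\epsilon^{-p})$ functions at mutual distances at least $c\epsilon$. Suppose that $\mathcal H$ approximates all of them within $c\epsilon/5$. Truncate its members to $[-1,1]$ and apply (F1) at radius $c\epsilon/5$. Each covering ball serves at most one of the functions, so $c\epsilon^{-p}\le2d\ln(C/\epsilon)$. This is false when $\epsilon$ is at most a small multiple of $(d\ln d)^{-1/p}$. ■

*Proof of Theorem* 4. For $m\ge1$, a uniformly bounded class of entropy exponent $p$ can be estimated from $z^m$ alone with expected error at most $Cm^{-1/(2+p)}$ [22]. By Lemma 4(a), the answer alone gives error at most $C\epsilon_*$. The better of these two estimators proves the upper bound.

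For the lower bound, take $\epsilon=c_2(m+V)^{-1/(2+p)}$ with $c_2\le c_0$. For any $\Lambda$, Lemmas 3 and 4(b) give one answer which is admissible for $\exp(c\epsilon^{-p})$ targets with mutual distances in $[c\epsilon,C\epsilon]$. The relative entropy between the laws of $z^m$ under any two of them is at most

$$m(C\epsilon)^2/2\le C^2c_2^{2+p}\epsilon^{-p}/2.$$

For small $c_2$, Fano's inequality shows that every estimator has error at least $c\epsilon/2$, with probability at least $1/2$, for one of these targets. ■

### A.5. Proof of Theorem 5

In Section A.4 the condition $p<2$ was used only in Lemma 3. For the Sobolev class we construct $T$ directly.

Fix a nonzero smooth $\varphi\in W^{r,l}_\infty$ with compact support in the open unit cube. Let $j=\lceil\epsilon^{-1/r}\rceil$ and $N=j^l$, so that $N$ has order $\epsilon^{-p}$. With $\Phi$ the standard normal distribution function, put

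$$T(z)(x)=j^{-r}\sum_{i\in\{0,\dots,j-1\}^l}\Phi(z_i)\,\varphi(jx-i).$$

The summands have disjoint supports. Hence $T(z)\in W^{r,l}_\infty$ and, with $\Phi$ acting coordinatewise,

$$\|T(z)-T(z')\|=\|\varphi\|\,j^{-r}N^{-1/2}\,|\Phi(z)-\Phi(z')| .$$

This gives Lemma 3(a). The vector $\Phi(Z)$ is uniform on $[0,1]^N$, and a ball of radius $\sqrt N/20$ in $\mathbb R^N$ has volume at most $(2\pi e/400)^{N/2}\le e^{-N}$. So at least $e^N/2$ such balls are needed to cover $\Phi(S)$ when $\gamma(S)\ge1/2$. This gives Lemma 3(b), and the first assertion follows.

Now let the examples be noiseless. Independent uniform points achieve expected $L_2$ error $Cm^{-r/l}$ on $W^{r,l}_\infty$ [12]. Together with Lemma 4(a), this gives the upper bound.

For the lower bound, let $\epsilon$ be a small multiple of $\min\{m^{-r/l},\epsilon_*\}$, so that $N\ge\max\{2m,4\}$ and Lemma 4(b) applies. Fix the answer $y$ and the set $S$ given by that lemma. Run the estimator with this $y$ on the random target $T(Z)$.

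Given the sample, at least $N/2$ of the coefficients remain independent and uniform. By the same volume estimate, the error exceeds $c\epsilon$ with probability at least $1-e^{-N/2}\ge3/4$. Hence, with probability at least $1/4$, the error exceeds $c\epsilon$ and also $Z\in S$. Some target in the solution set of $y$ therefore has expected error at least $c\epsilon/4$. ■
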